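# Regret Exponents for Multi-agent Welfare Optimization with Bit-valued Links and Adversarial Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ agents that minimize the sum of their payoffs over $T$ steps. Each measures only its own payoff and broadcasts one bit per step over a directed communication graph. For time-invariant payoffs, Menon and Baras treat a communication link and an interaction through payoffs as interchangeable, and ask only that the union of the two graphs be strongly connected. We study how far this holds when an adversary that sees past actions chooses the payoffs. The graphs are fixed and known, each known interaction is monotone with a small fixed margin, and the agents have labels, a clock, unrestricted memory and common randomness hidden from the adversary.

The minimax regret against the best fixed joint action is sublinear if and only if the union is strongly connected. In that case, up to logarithmic factors, it is $T^{1/2}$ if the communication graph has one sink component, and $T^{3/5}$ if it has several sink components and at least three strong components. For the one remaining family, two strong components with no link between them, the regret lies between $T^{4/7}$ and $T^{3/5}$. Together these results characterize the networks that attain the centralized exponent $1/2$.

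## 1 Introduction

A basic goal of cooperative control is to make agents optimize a system-wide objective from local measurements, without a model of how they affect one another. A standard example is a wind farm, where each turbine measures its own power and the total is to be maximized [3]. Marden, Young and Pao [2] gave a payoff-based rule for such problems in which agents are "content" or "discontent". Menon and Baras [1] let agents broadcast this mood as one bit. They introduced an *interaction graph* $\mathcal G_I$, which records whose actions affect whose payoffs, and a *communication graph* $\mathcal G_c$. Their hypothesis is that $\mathcal G_c\cup\mathcal G_I$ is strongly connected.

Two questions are left open by this framework.

- The hypothesis does not distinguish the two kinds of edges. Menon and Baras ask how the graphs affect the speed of learning, and their experiments suggest placing links opposite to the interaction edges.
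- An interaction edge carries information because a change in payoff reveals a change in someone's action. If the environment also changes payoffs, as the wind does, it can imitate signals and react to them.

We address both questions for payoffs that vary adversarially and may depend on past actions. In this setting a central controller has regret of order $\sqrt T$ [6]. The contributions of this paper, for the model of Section 2.1, are:

1. an algorithm with regret $\tilde O(T^{3/5})$ whenever $\mathcal G_c\cup\mathcal G_I$ is strongly connected, and $\tilde O(\sqrt T)$ if in addition some agent can be reached from all others along links;
2. lower bounds showing that the first condition is necessary for sublinear regret, that the second is necessary for $\tilde O(\sqrt T)$, and that $3/5$ is the exact exponent when the first holds, the second fails and $\mathcal G_c$ has at least three strong components.

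So interaction can replace communication for distributing decisions. It cannot do so for collecting measurements without a polynomial loss.

Recent regret bounds for mood-based welfare optimization concern fixed payoffs, with all-to-all broadcast [4] or random networks [5]. For adversarial losses, [7] treats distributed bandits with explicit message passing, and [8, 9] trade regret against explicit communication. Signaling through adversarial rewards has been studied in multi-player bandits with collisions [10], where Gan [11] recently obtained $\tilde O(\sqrt T)$ regret against an oblivious adversary. That model neither contains nor is contained in ours. To our knowledge, no earlier work shows how the regret exponent depends on the two graphs.

Several ingredients are borrowed.

- Multiplying the probabilities of individual contentment in order to add payoffs is the idea of [1, 2].
- Preserving an exponential-weights law by rejection is the shrinking dartboard of [12]. We apply it to a secret sequence of future actions, which makes it usable against an adaptive adversary.
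- Offsetting a cost by negative regret appears in [8], and our loss estimator is that of [13].
- Signaling through an arbitrarily varying channel with common randomness goes back to [14].
- The lower bounds use the rectangle property of protocols [15], and the principle that an unstable system cannot be stabilized without information [16].

Section 2 gives the model, the algorithm and the main results. Section 3 develops a general tool, randomly stopped plans. Section 4 analyzes the algorithm and Section 5 proves the lower bounds. Section 6 gives examples and open questions.

### Notation

For a distribution $q$ and functions $f,g$ on a finite set, $\langle q,f\rangle$, $\mathrm V(f)$ and $\mathrm{Cov}(f,g)$ denote mean, variance and covariance under $q$. The indicator function of $a$ is $\mathbf e_a$. Logarithms are natural. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log T$ and constants depending on the system. A *component* of a directed graph is a strongly connected component, and a *sink* is a component that no edge leaves.

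## 2 Problem Statement and Proposed Algorithm

### 2.1 A Formulation with Time-varying Payoffs

#### 2.1.1 Agent Model

There are $N\ge2$ agents. Agent $i$ has actions $\mathcal A_i=\{1,\dots,k_i\}$ with $k_i\ge2$. Let $\mathcal A=\prod_i\mathcal A_i$ and $K=|\mathcal A|\ge4$. At each step $t=1,\dots,T$:

1. The environment picks payoff functions $u_i^t:\mathcal A\to[0,1]$. They may depend on the past joint actions and on its private randomness.
2. The agents pick a joint action $a_t$.
3. Agent $i$ measures only $u_i^t(a_t)$, and then broadcasts one bit.

Payoffs are costs. With $W^t=\sum_iu_i^t$, the regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^TW^t(a_t)-\min_{a\in\mathcal A}\sum_{t=1}^TW^t(a)\Big].$$
This is the usual external regret, evaluated on the payoff functions that actually occurred.

The agents know their labels, the time, $T$, the action sets and the data of Section 2.1.2. They have unrestricted memory and may pick any action at any step. They share a source of randomness that the environment cannot see. These agents are stronger than those of [1], and the lower bounds hold in spite of that. Proposition 5.5 explains the role of the common source.

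#### 2.1.2 Interaction Model

Both graphs are fixed and have one vertex per agent.

1. *Interaction graph.* Each edge $(j,i)$ of $\mathcal G_I$, with $j\ne i$, has a sign $\epsilon_{ji}\in\{\pm1\}$. For a margin $\gamma\in(0,1]$, the environment must satisfy
$$\epsilon_{ji}\big(u_i^t(b+1,a_{-j})-u_i^t(b,a_{-j})\big)\ge\gamma\qquad\text{for all }t,\ b<k_j,\ a_{-j}.\tag{1}$$
The graph records the interaction known to the designer. The absence of an edge promises nothing.

2. *Communication graph.* If $(j,i)$ is an edge of $\mathcal G_c$, called a *link*, then $i$ receives the bit of $j$ before the next step.

In a wind farm, (1) says that extracting more energy upstream always hurts the turbine downstream. Let $R_T^*$ be the infimum over algorithms of the supremum of $R_T$ over environments obeying (1).

### 2.2 The Decentralized Algorithm

Assume that $\mathcal G_c\cup\mathcal G_I$ is strongly connected.

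**Polls.** A poll computes the OR of one flag per agent. List the edges of a spanning tree of $\mathcal G_c\cup\mathcal G_I$ directed towards agent 1, deepest first. Follow them with the edges of a spanning tree directed away from agent 1, shallowest first. Each listed edge gets a slot of $H=\lceil128\gamma^{-2}\log T\rceil$ steps, so a poll takes $F=2(N-1)H$ steps.

At every step there is a commonly known *nominal* joint action, which the agents play unless told otherwise below. In the slot of $(j,i)$, agent $i$ reads the flag of $j$ as follows, and raises its own flag if the reading is "up".

- If $(j,i)$ is a link, $j$ sends its flag in the first step of the slot.
- Otherwise a fresh common uniform sign $\chi$ is drawn at each step. Let $b$ be the nominal action of $j$, and let $\Delta=1$ if $b<k_j$ and $\Delta=-1$ if $b=k_j$. If its flag is up and $\chi=1$, agent $j$ plays $b+\Delta$. Agent $i$ sums $\chi\Delta\epsilon_{ji}u_i^t(a_t)$ over the slot, and reads "up" if the sum exceeds $\gamma H/4$.

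If all readings are correct, every agent ends with the OR of the initial flags. If moreover all flags start down, nobody leaves the nominal action.

**Parameters.** The algorithm runs in *rooted mode* if $\mathcal G_c$ has exactly one sink, and then we fix an agent $o$ in that sink. Otherwise it runs in *general mode*. Let $n=2^m$ be the least power of two that is at least $T^{1/2}$ in rooted mode, or at least $T^{2/5}$ in general mode. Put
$$d=2F,\qquad D=F\big(2+N(K+1)(m+1)\big),\qquad\Lambda=1+5\log T,$$
$$\eta=\frac1{128Dm^3n}\ \text{ (rooted)},\qquad\eta=\frac1{128Km^3n^{3/2}}\ \text{ (general)}.$$
In both modes
$$128Km^3n\eta\le1.\tag{2}$$

The dyadic intervals of level $j\in\{0,\dots,m\}$ are the sets $\{(l-1)2^j+1,\dots,l2^j\}\subseteq\{1,\dots,n\}$. Such an interval $I$ is *left* if $j<m$ and $l$ is odd. For a left interval let $I^+=I+2^j$ and $\alpha_I=8\eta(m-j)$.

**Epochs.** The agents hold a common distribution $q$ on $\mathcal A$, initially uniform. They repeat the following epoch until time $T$, counting steps from the start of the epoch. Steps 2–4 run concurrently.

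*Step 1 (plan).* From the common source draw $z_1,\dots,z_n$ independently from $q$. All agents are content.

*Step 2 (play).* At step $t\le n$, draw from the common source a coin $c_t$ with mean $1/4$, a joint action $z_t'\sim q$ and a uniform agent $i_t$.

- If $c_t=0$, the nominal action is $z_t$, and $\ell_t=0$.
- If $c_t=1$, the nominal action is $z_t'$. Agent $i_t$ draws a *report* $r_t\in\{0,1\}$ whose mean is its measured payoff, and
$$\ell_t=\frac{4r_t}{q(z_t')+1/n}\,\mathbf e_{z_t'}.$$

The *owner* of $\ell_t$ is $i_t$ in general mode. In rooted mode it is $o$, and the report is relayed to $o$ along links (Lemma 4.1). Let $L_{i,I}$ be the sum of those $\ell_t$, $t\in I$, that $i$ owns. After step $n$, and during Step 5, the nominal action is $(1,\dots,1)$.

*Step 3 (mood).* For each left interval $I$ with $|I|>d$, each agent $i$ acts as follows after step $\max I+d$. With $J=\{s\in I^+:s>\max I+d\}$ and $g=\alpha_IL_{i,I}$, it computes
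$$\xi=\sum_{s\in J}\big(g(z_s)-\langle q,g\rangle\big),\qquad\sigma=\sqrt{|J|\,\mathrm V(g)}+\|g\|_\infty.\tag{3}$$
If content, it stays content with probability $\min\{1,e^{-\xi-\Lambda\sigma}\}$. In addition, all agents become discontent after step $t$ if $t=n$, or if the commonly known counter
$$Y_t=\sum_{s\le t}\frac{4c_s}{q(z_s')+1/n}$$
is at least $Kn$.

*Step 4 (poll).* Polls run back to back. An agent starts a poll with its flag up if it is discontent at that moment. After a poll with outcome "up", go to Step 5.

*Step 5 (update).* Using one poll per bit, each agent announces the step after which it became discontent, if any. Let $\tau$ be the earliest such step. Each agent then announces, for each $a$, how many reports equal to 1 it drew at steps $t\le\tau$ with $z_t'=a$. All agents compute $L=\sum_{t\le\tau}\ell_t$ and replace $q$ by the distribution proportional to $qe^{-\eta L}$.

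Each announced integer needs $m+1$ bits. So, with correct readings, at most $D$ steps of an epoch follow step $\tau$.

The plan is never revised. An agent is simply more likely to veto it when its remaining part looks bad in view of the agent's recent data. As a result, the plans that survive are distributed as though the agents had pooled their data.

### 2.3 Regret Guarantees

Let $\gamma_0=1/(16N\max_ik_i)$.

**Theorem 1.** *Fix the action sets, the two graphs, the signs and a margin $0<\gamma\le\gamma_0$, and let $T\to\infty$.*

*(a) If $\mathcal G_c\cup\mathcal G_I$ is not strongly connected, then $R_T^*=\Theta(T)$.*

*If $\mathcal G_c\cup\mathcal G_I$ is strongly connected, exactly one of the following cases applies.*

*(b) $\mathcal G_c$ has one sink. Then $R_T^*=\tilde\Theta(T^{1/2})$.*

*(c) $\mathcal G_c$ has at least two sinks and at least three components. Then $R_T^*=\tilde\Theta(T^{3/5})$.*

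*(d) $\mathcal G_c$ has exactly two components, both sinks. Then $R_T^*=\Omega(T^{4/7})$ and $R_T^*=\tilde O(T^{3/5})$.*

We do not determine the exponent in case (d). The restriction $\gamma\le\gamma_0$ is used only in the lower bounds. The upper bounds have the following explicit form.

**Theorem 2.** *Let $\mathcal G_c\cup\mathcal G_I$ be strongly connected, $0<\gamma\le1$ and $T\ge2$. For an absolute constant $C$, the algorithm satisfies*
$$R_T\le CN^3K\gamma^{-2}\,T^{\beta}\log^6T$$
*against every environment obeying (1), with $\beta=1/2$ in rooted mode and $\beta=3/5$ in general mode.*

**Corollary 3.** *In the setting of Theorem 1, suppose $\mathcal G_I$ has at least one edge. The least number of links for which $R_T^*=\tilde O(\sqrt T)$ is $N-1$.*

*Proof.* A graph with one sink contains a spanning tree, so it has at least $N-1$ edges. Conversely, take $(j,i)\in\mathcal G_I$ and let $\mathcal G_c$ be a path from $i$ to $j$ through all agents. ∎

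## 3 Randomly Stopped Plans

Let $z_1,\dots,z_n$ have law $q$, and let $\omega_1,\dots,\omega_n$ be further random variables, all $2n$ being independent. Let $\mathcal F_t$ be generated by $(z_s,\omega_s)_{s\le t}$.

**Definition 3.1.** A *test* consists of a fixed time $t$, a fixed set $J\subseteq\{t+1,\dots,n\}$ and an $\mathcal F_t$-measurable function $g:\mathcal A\to[0,\infty)$. With $\xi,\sigma$ as in (3), it passes with probability $\min\{1,e^{-\xi-\Lambda\sigma}\}$. Given $\mathcal F_n$, tests pass independently.

Consider $\nu$ tests and an $(\mathcal F_t)$-stopping time $\tau_0\le n$. Let $\tau$ be the smaller of $\tau_0$ and the time of the first failed test. Let $\theta_t$ be the sum of $g$ over the tests with $t\in J$, and let $p_t\propto qe^{-\theta_t}$. Both $\theta_t$ and $p_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 3.2.** *Let $\Lambda\ge7$ and $\delta=2\nu e^{1-\Lambda}$.*

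1. *For every $\mathcal F_{t-1}$-measurable $w:\mathcal A\to[0,1]$,*
$$\big|\mathbb E\big[\mathbf 1\{t\le\tau\}\big(w(z_t)-\langle p_t,w\rangle\big)\big]\big|\le\delta.$$
2. *The probability that a test fails at time $\tau$ is at most $2\Lambda\,\mathbb E\sum\sigma+\delta$, where the sum is over the tests at times up to $\tau$.*

*Proof.* Condition on the past at the time of a test. Then $\xi$ is a sum of independent centered terms, each bounded by $\sigma$, with total variance at most $\sigma^2$. By Bernstein's inequality, for $x\ge6$,
$$\mathbb P(|\xi|>x\sigma)\le2\exp\Big(-\frac{x^2}{2+2x/3}\Big)\le2e^{-x}.$$
Call a test *bad* if $|\xi|>(\Lambda-1)\sigma$. The expected number of bad tests is at most $\delta$.

For part 1, we have
$$\mathbb P(t\le\tau\mid\mathcal F_n)=\mathbf 1\{t\le\tau_0\}\prod_{\text{tests before }t}\min\{1,e^{-\xi-\Lambda\sigma}\}.\tag{4}$$
Fix all the $2n$ variables except $z_t$. This fixes $w$, $p_t$, the event $\{t\le\tau_0\}$, and $g,\sigma$ for every test in (4). Call the fixed values *regular* if all these tests have $\xi\ge-\Lambda\sigma$ for every value of $z_t$.

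Changing $z_t$ moves $\xi$ by at most $\|g\|_\infty\le\sigma$. Irregular values therefore force a bad test, so they have probability at most $\delta$ and contribute at most $\delta$ in absolute value. For regular values, (4) is a constant multiple of $e^{-\theta_t(z_t)}$. They contribute nothing, because
$$\sum_aq(a)e^{-\theta_t(a)}\big(w(a)-\langle p_t,w\rangle\big)=0.$$

For part 2, a test that is not bad fails with conditional probability at most $\xi+\Lambda\sigma\le2\Lambda\sigma$. For a test at time $t$, the event $\{t\le\tau\}$ depends only on $\mathcal F_n$ and on earlier tests. Summing over the tests gives the claim. ∎

**Lemma 3.3.** *If $\theta,w:\mathcal A\to[0,1]$ and $p\propto qe^{-\theta}$, then*
$$\langle p,w\rangle\le\langle q,w\rangle-\mathrm{Cov}(\theta,w)+2\mathrm V(\theta).$$

*Proof.* For $s\in[0,1]$ let $q_s\propto qe^{-s\theta}$ and $\phi(s)=\langle q_s,w\rangle$. Then $\phi'(0)=-\mathrm{Cov}(\theta,w)$ and
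$$\phi''(s)=\big\langle q_s,(\theta-\langle q_s,\theta\rangle)^2(w-\langle q_s,w\rangle)\big\rangle.$$
This is at most the variance of $\theta$ under $q_s$, which is at most $e\,\mathrm V(\theta)$ since $q_s\le eq$. Taylor's formula completes the proof. ∎

## 4 Analysis of the Algorithm

Since $R_T\le NT$, we may assume $T\ge(N^2K)^2$. By conditioning on its private randomness, we may take the environment to be deterministic. Write $w_t=W^t/N$.

### 4.1 Reliability of Communication

**Lemma 4.1.** *Except with probability $2T^{-3}$, all readings in all polls are correct and, in rooted mode, every report needed in Step 3 reaches $o$ within $d$ steps.*

*Proof.* Suppose there has been no error so far, and consider the slot of an interaction edge $(j,i)$. The sign $\chi$ is independent of the past, of $u^t$ and of the nominal action, and only $j$ may deviate. Each summand lies in $[-1,1]$. Its conditional mean is $0$ if the flag of $j$ is down, and at least $\gamma/2$ by (1) if it is up. By the Azuma–Hoeffding inequality, the reading is wrong with probability at most $e^{-\gamma^2H/32}\le T^{-4}$.

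Reports drawn during one poll are relayed during the next. They travel along a spanning tree of $\mathcal G_c$ directed towards $o$, in the $F-2(N-1)$ steps that do not begin a slot. All agents know who drew each report. An agent at depth $h$ on the route of the $l$-th report transmits it in the $(l+N-h)$-th of these steps. This delivers up to $F/2$ reports. By Hoeffding's inequality, there are more than $F/2$ with probability at most $e^{-F/8}\le T^{-4}$.

A union bound over slots and polls completes the proof. ∎

From now on we analyze the *ideal run*, in which wrong readings are corrected and late reports are delivered. This changes the regret by at most $4NT^{-2}$.

### 4.2 A Single Epoch

Condition on the history before an epoch. If the horizon is reached before anyone is discontent, let $\tau$ be the last step played.

Consider the auxiliary run of $n$ steps in which everybody always plays the nominal action. If it passes the horizon, continue it with arbitrary fixed payoffs. It agrees with the ideal run through step $\tau$.

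Let $\omega_t$ consist of $c_t,z_t',i_t$ and the uniform variable used to draw $r_t$. In the auxiliary run, $w_t$ is $\mathcal F_{t-1}$-measurable and $\ell_t$ is $\mathcal F_t$-measurable. The randomized decisions of Step 3 are therefore tests, at most $Nn\le T$ in number. The other stopping rules and the horizon define a stopping time $\tau_0$. So Lemma 3.2 applies, with $\delta\le2T^{-4}$.

The event $\{t\le\tau\}$ does not depend on $\omega_t$. Averaging $\ell_t$ over $\omega_t$ gives
$$\tilde w_t(a)=\frac{q(a)w_t(a)}{q(a)+1/n},\qquad\text{where }\ \tilde w_t\le w_t,\quad\langle q,w_t-\tilde w_t\rangle\le K/n.\tag{5}$$
The same averaging bounds the mean of $Y_t-Y_{t-1}$ by $K$, and that of $\langle q,\ell_t^2\rangle$ by $4K$.

Now set $\ell_t=0$ for $t>\tau$. Let $L_I=\sum_{t\in I}\ell_t$, and define
$$Q_j=\sum_{I\text{ of level }j}\mathrm V(L_I),\qquad Q=\sum_{j=0}^mQ_j,\qquad M=-\frac1\eta\log\langle q,e^{-\eta L}\rangle.$$
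The increments of $Y$ are at most $4n\le Kn$. Hence
$$\|L\|_1\le Y_\tau\le2Kn,\qquad\mathbb EY_\tau\le K\,\mathbb E\tau,\qquad\mathbb EQ_0\le4K\,\mathbb E\tau.\tag{6}$$

**Lemma 4.2.**
$$\mathbb E\sum_{t\le\tau}w_t(a_t)\le\mathbb E[M-\eta Q]+\Big(12m^2dK\eta+\frac{2K}n\Big)\mathbb E\tau+n\delta.$$

*Proof.* For $t\le\tau$ let
$$\bar\theta_t=\sum_{I\text{ left}:\ t\in I^+}\alpha_IL_I.$$
These intervals, at most $m$ in number, partition $\{1,\dots,t-1\}$. The function $\theta_t$ of Section 3 is the same sum restricted to $t>\max I+d$. By (2) and (6), $0\le\theta_t\le\bar\theta_t\le1$.

Average over $\omega_t$, and apply Lemmas 3.2 and 3.3:
$$\mathbb E\sum_{t\le\tau}w_t(a_t)\le\mathbb E\sum_{t\le\tau}\Big(\langle q,w_t\rangle-\tfrac34\mathrm{Cov}(\theta_t,w_t)+2\mathrm V(\theta_t)\Big)+n\delta.\tag{7}$$

*The variance term.* By Cauchy–Schwarz and (2),
$$2\sum_{t\le\tau}\mathrm V(\theta_t)\le2m(8\eta m)^2nQ\le\eta Q.$$

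*The delay.* Each left interval contributes to $\bar\theta_t-\theta_t$ for at most $d$ values of $t$. Therefore
$$\sum_{t\le\tau}\mathrm{Cov}(\bar\theta_t-\theta_t,w_t)\le\sum_{t\le\tau}\|\bar\theta_t-\theta_t\|_1\le8\eta m^2d\|L\|_1.$$
So replacing $\theta_t$ by $\bar\theta_t$ in the covariance in (7) costs at most $8m^2dK\eta\,\mathbb E\tau$.

*The estimates.* For $v\ge0$ we have $-\mathrm{Cov}(\bar\theta_t,v)\le\langle q,v\rangle$. By (5), replacing $w_t$ by $\tilde w_t$ costs at most $2K/n$ per step. Since $\bar\theta_t$ is $\mathcal F_{t-1}$-measurable, we may then replace $\tilde w_t$ by $\ell_t$ inside the expectation.

*The main terms.* What remains is $\langle q,L\rangle-\frac34\sum_{t\le\tau}\mathrm{Cov}(\bar\theta_t,\ell_t)$. If $s\in I$ and $t\in I^+$ with $I$ of level $j$, then $s$ and $t$ share a dyadic interval at exactly $m-j$ levels. Hence
$$\sum_{t\le\tau}\mathrm{Cov}(\bar\theta_t,\ell_t)=8\eta\sum_{k=1}^m\ \sum_{I\text{ of level }k}\ \sum_{\substack{s,t\in I\\ s<t}}\mathrm{Cov}(\ell_s,\ell_t)=4\eta\big(Q-(m+1)Q_0\big).$$
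Also $\eta\|L\|_\infty\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Applying this to $x=\eta(\langle q,L\rangle-L)$ gives $\langle q,L\rangle\le M+\eta\mathrm V(L)\le M+\eta Q$.

The terms in $Q$ add up to $\eta Q-3\eta Q+\eta Q=-\eta Q$. By (6), the term in $Q_0$ contributes at most $12(m+1)K\eta\,\mathbb E\tau\le4m^2dK\eta\,\mathbb E\tau$. ∎

The negative term $-\eta Q$ is what the agents gain by following trends in the welfare at every time scale. In rooted mode it pays for the vetoes.

**Lemma 4.3.** *Let $\pi$ be the probability that someone becomes discontent in the epoch. Then*
$$D\pi\le\eta\,\mathbb EQ+\Big(\frac{2D}n+16D\Lambda m^2K\eta+\Gamma\eta\Big)\mathbb E\tau+D\delta,$$
*where $\Gamma=16D\Lambda m^2K\sqrt n$ in general mode and $\Gamma=64D^2\Lambda^2m^3$ in rooted mode.*

*Proof.* By Markov's inequality and (6), the events $\{\tau=n\}$ and $\{Y_\tau\ge Kn\}$ each have probability at most $\mathbb E\tau/n$. The tests up to time $\tau$ satisfy
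$$\sum\sigma\le8\eta m\big(m\|L\|_1+X\big),\qquad X=\sum_{I\text{ left},\ \max I\le\tau}\ \sum_i\sqrt{|I|\,\mathrm V(L_{i,I})}.$$
By Lemma 3.2 and (6), it remains to prove
$$16D\Lambda m\,\mathbb EX\le\mathbb EQ+\Gamma\,\mathbb E\tau.$$

In general mode, $\sqrt{\mathrm V(f)}\le\|f\|_1$ gives $X\le m\sqrt n\,\|L\|_1$, and (6) applies.

In rooted mode, the only owner is $o$, and $L_{o,I}=L_I$. For each interval,
$$16D\Lambda m\sqrt{|I|\,\mathrm V(L_I)}\le\mathrm V(L_I)+64D^2\Lambda^2m^2|I|.$$
The lengths of the intervals in $X$ add up to at most $m\tau$. ∎

### 4.3 Proof of Theorem 2

Call a step *used* if it is among the first $\tau$ steps of its epoch, and let $L^{\rm tot}$ be the sum of $\ell_t$ over all used steps. The quantities $M$ telescope:
$$\sum_{\rm epochs}M=-\frac1\eta\log\Big(\frac1K\sum_ae^{-\eta L^{\rm tot}(a)}\Big)\le\min_aL^{\rm tot}(a)+\frac{\log K}\eta.$$

At a used step, $\ell_t(a)/(4n)$ equals $1/(nq(a)+1)$ with conditional probability $q(a)w_t(a)/4$, and is zero otherwise. Since $e^x\le1/(1-x)$ for $x<1$, the conditional mean of $e^{\ell_t(a)/(4n)}$ is at most $1+w_t(a)/(4n)$. Whether a step is used is decided before it is played. Hence
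$$\exp\Big(\frac1{4n}\sum_{\rm used}\big(\ell_t(a)-w_t(a)\big)\Big)$$
is the final value of a supermartingale that starts at 1. Summing over $a$, and using Jensen's inequality and $w_t\ge0$, we get
$$\mathbb E\min_aL^{\rm tot}(a)\le\mathbb E\min_a\sum_{t=1}^Tw_t(a)+4n\log K.$$

An epoch has at most $D$ unused steps, and has none unless someone becomes discontent. Each costs at most 1. Add Lemmas 4.2 and 4.3, so that the terms in $Q$ cancel, and sum over the at most $T$ epochs. Since $\sum\tau\le T$,
$$\frac{R_T}N\le\frac{\log K}\eta+4n\log K+\frac{2(K+D)T}n+\eta T\big(12m^2dK+16D\Lambda m^2K+\Gamma\big)+O(D).$$
Here $m$ and $\Lambda$ are of order $\log T$, while $\log K\le\log T$ and $K,d\le D$. With the stated $n$ and $\eta$, every term is $O(DT^\beta\log^4T)$. Finally $D=O(N^2K\gamma^{-2}\log^2T)$, and all implied constants are absolute. ∎

## 5 Lower Bounds

### 5.1 A Family of Environments

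Let $\gamma\le\gamma_0$, and write $a(j)$ for the action of $j$ in $a$. Define
$$b_i(a)=\frac12+2\gamma_0\Big(\sum_{(j,i)\in\mathcal G_I}\epsilon_{ji}\,a(j)-\sum_{(i,l)\in\mathcal G_I}\epsilon_{il}\,a(i)\Big).$$
These functions take values in $[1/4,3/4]$, satisfy (1) with margin $2\gamma_0$, and have constant sum. So $u_i^t=b_i+\frac{\gamma_0}4f_i^t$ is admissible whenever $|f_i^t|\le2$. We measure regret in units of $\gamma_0/4$. All our choices have the form
$$\sum_if_i^t(a)=P(a)-y_tx(a),\qquad P\ge0,\quad|x|\le1,$$
with two joint actions $a^\pm$ such that $P(a^\pm)=0$ and $x(a^\pm)=\pm1$. Write $x_t=x(a_t)$, $P_t=P(a_t)$ and $S_t=y_1+\dots+y_t$. The regret is then at least
$$\mathbb E\Big[|S_T|+\sum_t(P_t-y_tx_t)\Big].\tag{8}$$

Fix an integer $\lambda\ge2$ and $0<\mu\le1/(4\lambda)$. Divide time into $\lfloor T/\lambda\rfloor$ blocks of length $\lambda$ and a remainder. A block is *open* if $|S|\le1/(2\mu)$ at its start. Suppose $|y_t|\le2$ in open blocks and $y_t=0$ elsewhere, so that $|S_t|\le1/\mu$ always. The potential
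$$\Phi_t=\frac\mu2S_t^2+\sum_{s\le t}(P_s-y_sx_s)$$
satisfies
$$\Phi_t-\Phi_{t-1}\ge P_t-y_te_t,\qquad e_t=x_t-\mu S_{t-1}\in[-2,2].\tag{9}$$

**Lemma 5.1.** *Suppose the expected increase of $\Phi$ over each open block, given the past, is at least $g>0$. Then the regret is at least $\min\{g\lfloor T/\lambda\rfloor,\ 1/(4\mu)\}$.*

*Proof.* Since $\mu|S_T|\le1$, (8) is at least $\mathbb E\Phi_T+\frac12\mathbb E|S_T|$. Let $p$ be the probability that all blocks are open. Outside open blocks $\Phi$ does not decrease, so $\mathbb E\Phi_T\ge pg\lfloor T/\lambda\rfloor$. If some block is not open, $S$ is constant from then on and $|S_T|>1/(2\mu)$. Thus $\frac12\mathbb E|S_T|\ge(1-p)/(4\mu)$. ∎

In each open block the environment will draw a fresh *scenario*. To check the hypothesis of Lemma 5.1, we fix the earlier scenarios and all the randomness of the agents, common and private. Play in the block is then a function of the scenario. Steps within a block are numbered $1,\dots,\lambda$.

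### 5.2 Two Sinks and a Third Component

**Lemma 5.2.** *If $\mathcal G_c$ has at least two sinks and at least three components, then $R_T^*=\Omega(T^{3/5})$.*

*Proof.* Take distinct sinks $C_1,C_2$, agents $i_1\in C_1$ and $i_2\in C_2$, and an agent $h$ in neither sink. Let $x(a)=1$ if $a(h)=2$, and $x(a)=-1$ otherwise. For streams $y^1,y^2$ with values in $[-1,1]$, set
$$f_i^t(a)=\mathbf 1\{i\in C_1\cup C_2,\ a(i)\ne1\}-\sum_{l=1}^2\mathbf 1\{i=i_l\}\,y_t^lx(a).$$
Thus $y_t=y_t^1+y_t^2$, and $P$ counts the agents of $C_1\cup C_2$ that do not play 1. Both streams vanish outside open blocks. For large $T$ put
$$\lambda=\lceil T^{2/5}\rceil,\qquad\mu=400\lambda^{-3/2},\qquad B=10\sqrt\lambda,\qquad\rho=\frac1{2\sqrt\lambda}.$$

*Two unstable systems.* In an open block, the environment runs a system driven by $x_t$ for each sign $s=\pm$. It starts from $Z_0^s=s\sqrt\lambda$ and $S_0^s=S_0$, the value of $S$ at the start of the block. It evolves by
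$$\psi_t^s=-Z_{t-1}^s/B,\qquad S_t^s=S_{t-1}^s+\psi_t^s,\qquad Z_t^s=Z_{t-1}^s+x_t-\mu S_{t-1}^s.$$
The system *escapes* at the first $t\le\lambda$ with $|Z_t^s|\ge B$. After that, $Z^s$ is frozen and $\psi^s=0$.

Every input sequence makes at least one system escape. To see this, suppose neither does, and let $G_t=Z_t^+-Z_t^-$ and $E_t=S_t^--S_t^+$. Then
$$G_t=G_{t-1}+\mu E_{t-1},\qquad E_t=E_{t-1}+G_{t-1}/B,$$
with $G_0=2\sqrt\lambda$ and $E_0=0$. By induction $G_t\ge2\sqrt\lambda$ and $E_t\ge t/5$. Hence $G_\lambda\ge\mu\lambda(\lambda-1)/10\ge2B$, a contradiction.

*Scenarios.* The pair $(y^1,y^2)$ is chosen as follows.

- The three *neutral* scenarios $(0,0)$, $(\psi^+,-\psi^+)$ and $(\psi^-,-\psi^-)$ each have probability $(1-\rho)/3\ge1/4$.
- The two *active* scenarios $(\psi^+,0)$ and $(\psi^-,0)$ each have probability $\rho/2$.

In a neutral scenario $y_t=0$, so $\Phi$ increases by $\sum_tP_t\ge0$. In the active scenario with sign $s$ we have $S=S^s$, and $e_t=Z_t^s-Z_{t-1}^s$ up to the escape. Summing (9) over these steps, $\Phi$ increases by at least
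$$\sum_t\frac{Z_{t-1}^se_t}B=\frac{(Z_\lambda^s)^2-\lambda-\sum_te_t^2}{2B}\ge\frac{(Z_\lambda^s)^2-5\lambda}{20\sqrt\lambda}.$$
This is always at least $-\sqrt\lambda/4$. It is at least $19\sqrt\lambda/4$ if system $s$ escapes.

*Case 1: some neutral scenario has a step with $P_t\ge1$.* The expected increase is at least $1/4-\rho\sqrt\lambda/4=1/8$.

*Case 2: in all neutral scenarios, $C_1\cup C_2$ plays 1 throughout.* We show by induction that all five scenarios produce the same joint actions. Suppose they agree before step $t$. Then so do the streams $\psi^\pm$.

The agents outside $C_1\cup C_2$ receive no bits from these sinks, and their payoffs depend only on the joint action. Their histories are therefore the same in all five scenarios, and so are their next actions. The agents of $C_1$ receive no bits from $C_2$. So they have the same histories in $(\psi^s,0)$ as in $(\psi^s,-\psi^s)$, and they play 1. Likewise the agents of $C_2$ have the same histories in $(\psi^s,0)$ as in $(0,0)$, and they play 1. This completes the induction.

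The two active scenarios thus have the same input sequence, so for at least one sign $s$, system $s$ escapes in the active scenario with that sign. The expected increase is at least $\frac\rho2\cdot\frac{18}4\sqrt\lambda>1/8$.

Lemma 5.1 now gives regret at least $\min\{\lfloor T/\lambda\rfloor/8,\ \lambda^{3/2}/1600\}=\Omega(T^{3/5})$. ∎

### 5.3 Exactly Two Components

Without a third component, the agent that chooses $x_t$ has access to one of the two streams. A different construction is needed.

**Lemma 5.3.** *If $\mathcal G_c$ has exactly two components and both are sinks, then $R_T^*=\Omega(T^{4/7})$.*

*Proof.* Call the components $C_1,C_2$ and pick $i_l\in C_l$. Let $a^+=(2,\dots,2)$ and $a^-=(1,\dots,1)$, and let $x=0$ and $P=1$ at all other joint actions. Set $f_{i_1}^t=P-y_t^1x$ and $f_{i_2}^t=-y_t^2x$, with all other $f_i^t$ zero. For large $T$ put
$$\lambda=\lceil T^{2/7}\rceil,\qquad\mu=\frac8{\lambda^2},\qquad\rho=\frac1{100\sqrt\lambda},\qquad\kappa=\frac\rho{4\lambda}.$$

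A scenario is a pair of signs $(s_1,s_2)$. The two pairs of equal signs have probability $\rho/2$ each, and the two pairs of opposite signs have probability $(1-\rho)/2$ each. Let $\zeta=(s_1+s_2)/2$. Starting from $Z_0=0$ and $\bar S_0=S_0$, define
$$v_t=-\kappa Z_{t-1},\qquad\bar S_t=\bar S_{t-1}+v_t,\qquad Z_t=Z_{t-1}+x_t-\mu\bar S_{t-1},\qquad y_t^l=\frac{s_l+v_t}2.$$
Let $t^*$ be the first step with $P_t=1$, or $|Z_t|\ge10\sqrt\lambda$, or $t=\lambda$. After $t^*$, and outside open blocks, both streams are zero. Note that $v$, $Z$ and $t^*$ depend on the scenario only through the joint actions.

For $t\le t^*$ we have
$$|v_t|\le\tfrac12,\qquad y_t=\zeta+v_t,\qquad|Z_t-Z_{t-1}|\le2,\qquad e_t=Z_t-Z_{t-1}-\mu\zeta(t-1).$$
By (9), $\Phi$ increases over the block by at least
$$P_{t^*}-\zeta Z_{t^*}+\frac\kappa2Z_{t^*}^2+\frac\mu4\zeta^2t^*(t^*-1)-\frac\rho2.\tag{10}$$
Here we used $\zeta y_t\ge\zeta^2/2$ and $2\kappa\lambda=\rho/2$. We show that (10) has mean at least $\rho/2$.

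*Case 1: $P_{t^*}=1$ in a scenario with opposite signs.* Since $|Z_{t^*}|\le12\sqrt\lambda$, the mean is at least $1/4-12\rho\sqrt\lambda-\rho/2\ge\rho/2$.

Otherwise, both scenarios with opposite signs play only $a^\pm$ through their times $t^*$. The history of $C_l$ is determined by $s_l$ and the past joint actions. By induction, if these two scenarios agree before step $t$, then all four do. At step $t$ of scenario $(s_1,s_2)$, component $C_1$ then acts as in $(s_1,-s_1)$, and $C_2$ acts as in $(-s_2,s_2)$.

*Case 2: the two scenarios with opposite signs agree through $t^*$.* Then all four agree, and $\zeta Z_{t^*}$ has mean zero. If $|Z_{t^*}|\ge10\sqrt\lambda$, the third term of (10) exceeds $\rho$. If not, then $t^*=\lambda$, and the fourth term has mean at least $\rho$.

*Case 3: they first differ at a step $t$, neither having stopped earlier.* At that step one plays $a^+$ and the other plays $a^-$. Both scenarios with equal signs then have $t^*=t$, $P_t=1$ and $x_t=0$, and so they have the same $Z_t$. Again $\zeta Z_{t^*}$ has mean zero, and the first term of (10) has mean $\rho$.

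Lemma 5.1 gives regret at least $\min\{\frac\rho2\lfloor T/\lambda\rfloor,\ \lambda^2/32\}=\Omega(T^{4/7})$. ∎

### 5.4 Proof of Theorem 1

**Lemma 5.4.** *Always $R_T^*=\Omega(\sqrt T)$. If $\mathcal G_c\cup\mathcal G_I$ is not strongly connected, then $R_T^*\ge\gamma_0T/4$.*

*Proof.* Take $P=0$, and define $x$ from the action of an agent $h$ as in Lemma 5.2. Let $f_l^t=-y_tx$ for one agent $l$, with all other $f_i^t$ zero.

If the $y_t$ are independent uniform signs, (8) equals $\mathbb E|S_T|=\Omega(\sqrt T)$.

For the second claim, take a nonempty proper set $U$ that no edge of either graph enters, with $h\in U$ and $l\notin U$. Let all $y_t$ equal a single uniform sign $s$. The payoffs and bits received in $U$ depend only on what happens in $U$. So $x_t$ is independent of $s$, and (8) equals $T$. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 2 and from $R_T\le NT$. The lower bounds in (a) and (b) are Lemma 5.4. Those in (c) and (d) are Lemmas 5.2 and 5.3. ∎

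The common source cannot in general be removed. An analogous fact for multi-player bandits is proved in [10].

**Proposition 5.5.** *Let $\gamma\le\gamma_0$, and suppose $\mathcal G_c$ is disconnected as an undirected graph. If the agents have only independent private randomness, then every algorithm has regret at least $\gamma_0T/4$ against some environment.*

*Proof.* Let $U$ be a nonempty proper set with no link entering or leaving it. Use the second construction of Lemma 5.4, with one change. The environment privately simulates a twin of the agents outside $U$. The twin runs the same algorithm with independent randomness, faces the real actions of $U$, and has sign $-s$. If it is about to play $a_t'$, each $i\in U$ is given the payoff function
$$\tfrac12\big(b_i(a)+b_i(a_U,a_t')\big).$$
This satisfies (1).

What $U$ observes is symmetric in the real agents and the twin, and exchanging the two reverses $s$. Hence $x_t$ is independent of $s$. Up to a term independent of $a$, the welfare is $-\frac{\gamma_0}4s\,x(a)$ plus a fixed function of $a_{-U}$. The first part contributes regret $\gamma_0T/4$, and the second contributes nonnegative regret. ∎

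## 6 Illustrations and Conclusions

Consider a row of $N\ge3$ turbines whose known interactions form the path $1\to2\to\dots\to N$, with margin $\gamma\le\gamma_0$. Theorem 1 gives the following values.

| Links | Minimax regret |
|---|---|
| None | $\Theta(T)$ |
| The single link $N\to1$ | $\tilde\Theta(T^{3/5})$ |
| All links $i+1\to i$ | $\tilde\Theta(T^{1/2})$ |

Here the heuristic of [1], to place links opposite to the interaction edges, improves the exponent. It does not always do so. If two front turbines both affect a third, and these are the only known interactions, reversing the two edges leaves two sinks. The exponent is then $3/5$.

There are therefore two notions of a minimal network. Sublinear regret requires only a strong connectivity augmentation of $\mathcal G_I$, a problem solved in [17], and may need no links at all. The centralized exponent requires $N-1$ links even when every agent is known to affect every other. Lemmas 4.3 and 5.2 show why. An agent that sees the total welfare vetoes mainly when there is a trend worth following. Agents that see only parts of it must also react to trends that cancel in the sum.

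Three questions remain open. The first is the exponent in case (d) of Theorem 1, which includes two agents with no link. The second is the optimal dependence on $K$ and $\gamma$. The third is the classification when the graphs vary with the joint action, as they do for mobile robots.
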